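\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the variance deficit of martingale posteriors\\ for high-dimensional binary regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parametric martingale posterior of Sun and Fong has a mean and covariance that do not depend on the distribution of the imputed covariates. We ask how much of this covariance is visible in a typical posterior draw, and answer the question for high-dimensional binary regression under Gaussian predictive designs. Almost all marginals are asymptotically Gaussian, but their limiting variances can be far below their exact variances, and they depend on the design. We compute the deficit and locate a phase transition. With $p$ covariates, the deficit appears when the posterior variance of the imputed linear predictor reaches order $(\log p)^2$ for the logistic link, or $\log p$ for the probit link. For ridge logistic regression with more covariates than observations, the default design then shrinks credible sets by a factor of order $p^{-1/6}(\log p)^{1/3}$. We also prove weak design invariance for the variant with adaptive Fisher weights, which was left open. This variant has the same covariance, but its threshold is $p^{1+o(1)}$, and we compute its deficit as well.
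\end{abstract}

\section{Introduction}

\subsection{Weak design invariance in high dimensions}
A martingale posterior is the law of the limit of an estimator that is updated along a sequence of imputed observations \citep{FHW}. In the parametric version, responses are drawn from a plug-in model and the estimator moves along the score \citep{HW,FP,FY}. For regression, one must also choose a design distribution $P_X$ from which to impute covariates. \citet{SF} construct an update that is \emph{weakly design invariant}: the posterior mean and covariance are the same for every identifiable $P_X$. They also prove asymptotic normality in fixed dimension. On this basis they suggest the design $\N(0,\kappa^2I_p)$, with $\kappa$ large for speed, and apply the method with $p>n$.

Subsequent work has extended this theory. \citet{ARD} obtain weak design invariance and fixed-dimensional normality for recursive least squares with location-scale predictives, where the standardized innovations are independent and identically distributed. \citet{WFF} prove Gaussian limits for functionals of fixed dimension, and show that a misspecified predictive can cause undercoverage. High-dimensional limits are known for the logistic maximum likelihood estimator \citep{SC} and for Bayesian marginals in generalized linear models \citep{SS}. We know of no corresponding result for a martingale posterior in binary regression.

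The argument from invariant moments and approximate normality to invariant credible sets assumes that the approximating Gaussian has the same variance as the posterior. In this paper, we determine when that is true for binary regression as $p\to\infty$, and what the Gaussian variance is when it is false. The missing variance is carried by trajectories of vanishing probability. No misspecification is involved, and the initial estimate may be arbitrary.

The underlying idea that rare summands can carry an expectation is classical. It appears in the St Petersburg game \citep{Feller} and in sums of random exponentials \citep{BBM}. Here the law of the summands depends on the running sum, which leads to a differential equation for the variance that survives.

\subsection{Setup}
Let $Y\in\{0,1\}$ with $P_\beta(Y=1\mid x)=F(\beta^\top x)$. We write the Fisher weight and the log-odds as
\[
w(t)=\frac{F'(t)^2}{F(t)\{1-F(t)\}},\qquad \Lambda(t)=\log\frac{F(t)}{1-F(t)}.
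\]
The $n$ real observations are fixed, and enter only through an estimate $\beta_n\in\mathbb R^p$ and a positive definite regularized information matrix $\I_n$. All probabilities refer to predictive resampling. For $i>n$, draw $X_i\sim P_X$ independently of the past, put $t_i=\beta_{i-1}^\top X_i$, draw $Y_i\sim\text{Bernoulli}\{F(t_i)\}$, and set
\begin{equation}\label{eq:update}
\beta_i=\beta_{i-1}+a_i\varepsilon_i,\qquad \I_i=\I_{i-1}+\omega_iX_iX_i^\top,
\end{equation}
where
\[
a_i=\frac{\omega_i^{1/2}\,\I_{i-1}^{-1}X_i}{(1+\omega_iX_i^\top\I_{i-1}^{-1}X_i)^{1/2}},\qquad
\varepsilon_i=\frac{Y_i-F(t_i)}{[F(t_i)\{1-F(t_i)\}]^{1/2}}.
\]
We consider two choices of weights:
\[
\textit{frozen},\quad \omega_i=w(\beta_n^\top X_i);\qquad\qquad
\textit{adaptive},\quad \omega_i=w(\beta_{i-1}^\top X_i).
\]
By the Sherman--Morrison formula, the frozen rule is update (2) of \citet{SF}, including its scalar correction. The adaptive rule is the variant in their Appendix G.3. We write $(\F_i)$ for the filtration of the imputed data, $Z$ for a standard Gaussian variable and $\Phi$ for its distribution function.

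\section{Covariance and typical spread}

\subsection{Both rules have the same covariance}
For frozen weights, the following is Theorem 1 of \citet{SF}. They leave the adaptive case open and expect it to need stronger conditions, which turn out to be unnecessary.

\begin{proposition}[Weak design invariance]\label{prop:weak}
Let $w$ be continuous and positive, and let $E_{P_X}(XX^\top)$ be finite and positive definite. Under either rule, $\I_i^{-1}\to0$ almost surely, and $\beta_i$ converges almost surely and in $L^2$ to a limit $\beta_\infty$ with mean $\beta_n$ and covariance $\I_n^{-1}$. The same holds for any one-parameter model, with $\varepsilon_i$ the standardized score.
\end{proposition}

Our main object is the fraction of the total variance that a posterior draw displays,
\[
R=\frac{\|\beta_\infty-\beta_n\|^2}{\tr(\I_n^{-1})}.
\]
Proposition \ref{prop:weak} gives $E(R)=1$ for every identifiable design. Credible balls, however, are determined by the quantiles of $R$.

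\subsection{Logistic example}
\begin{example}\label{ex:logistic}
Take the logistic link with $\beta_n=0$, $\I_n=I_p$ and $P_X=\N(0,I_p)$. We first argue informally. The variance is spent over about $p$ steps, each with $\|a_i\|^2\approx1$. When $|t_i|$ is large, the identity $E(\varepsilon_i^2\mid t_i)=1$ is due to the outcome $\varepsilon_i^2=e^{|t_i|}$, which has probability about $e^{-|t_i|}$. Beyond a threshold $T$ of order $\log p$, such outcomes are unlikely to occur during the run. These steps contribute to the covariance while hardly moving $\beta_i$.

If $y=\|\beta_{i-1}\|^2$, then $t_i\sim\N(0,y)$, so we expect
\[
dy/di\approx P(|t_i|\le T)\approx T\{2/(\pi y)\}^{1/2}.
\]
After $p$ steps, $y$ should therefore be of order $(p\log p)^{2/3}$. Theorems \ref{thm:frozen} and \ref{thm:normal} confirm this. Each coordinate $\beta_\infty^{(j)}$ has variance exactly one, and yet
\[
\left\{\frac{\pi p}{2(\log p)^2}\right\}^{1/6}\beta^{(j)}_\infty\to\N(0,1)\quad\text{in distribution.}
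\]
\end{example}

\section{The high-dimensional martingale posterior}

\subsection{Assumptions}
\begin{assumption}\label{as:link}
The link $F$ is a distribution function with a continuous, positive and even density. The weight $w$ is log-concave, and $\Lambda$ is convex on $[0,\infty)$. For some $c>0$ and $\alpha\ge1$, we have $\Lambda(t)\sim-\log w(t)\sim ct^\alpha$ as $t\to\infty$.
\end{assumption}
For the logistic link, $\Lambda(t)=t$ and $1/w(t)=2+2\cosh t$, so $(c,\alpha)=(1,1)$. For the probit link, $(c,\alpha)=(1/2,2)$. To check the shape conditions in this case, let $\psi$ be the Gaussian hazard rate, so that $w(t)=\psi(t)\psi(-t)$ and $\Lambda'(t)=\psi(t)+\psi(-t)$. They follow because $\psi$ is convex and $(\log\psi)''=\psi'-1<0$ \citep{Sampford}.

We now let $p\to\infty$, allowing $n$, $\beta_n$, $\I_n$ and $\kappa$ to depend on $p$. The relevant scale is
\[
v=\kappa^2\tr(\I_n^{-1}),
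\]
which is the posterior variance of $\beta_\infty^\top x$ averaged over $x\sim\N(0,\kappa^2I_p)$.

\begin{assumption}\label{as:regime}
Let $P_X=\N(0,\kappa^2I_p)$. Suppose that $\tr(\I_n^{-1})\ge c_0\,p\,\|\I_n^{-1}\|_2$ for a constant $c_0>0$, that $v\ge1$, and that $\log v/\log p\to\gamma\in[0,\infty)$.
\end{assumption}
The trace condition holds if $\I_n$ has bounded condition number. It also holds for every dataset under ridge regularization with $\limsup n/p<1$. There is no condition on $\beta_n$.

\subsection{Phase transitions}
For $x,y\ge0$ and $\lambda>0$, define
\[
G(x)=P(xZ^2\le1),\qquad H(y)=\int_0^y\frac{dx}{G(x)},\qquad \rho(\lambda)=\frac{H^{-1}(\lambda)}{\lambda}.
\]
The function $\rho$ decreases strictly from $1$ to $0$. Since $G(x)\sim\{2/(\pi x)\}^{1/2}$ as $x\to\infty$,
\begin{equation}\label{eq:rho}
\rho(\lambda)\sim\{9/(2\pi\lambda)\}^{1/3}\qquad(\lambda\to\infty).
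\end{equation}

\begin{theorem}[Frozen weights]\label{thm:frozen}
Suppose Assumptions \ref{as:link} and \ref{as:regime} hold with $\gamma<3$, and let
\[
T_p=\{c^{-1}\log(p\,v^{-1/3})\}^{1/\alpha},\qquad \lambda=v/T_p^2 .
\]
Under the frozen rule, $R/\rho(\lambda)\to1$ in probability. In particular, $R\to1$ in probability if and only if $v=o\{(\log p)^{2/\alpha}\}$.
\end{theorem}

The sequence $\lambda$ need not converge, and the theorem gives the leading constant even when $R$ vanishes polynomially. For the same data, any limit of $R$ in $[0,1]$ can be produced by choosing $\kappa$.

\begin{theorem}[Adaptive weights]\label{thm:adaptive}
Suppose Assumptions \ref{as:link} and \ref{as:regime} hold. Under the adaptive rule, $R\to\min(1,\gamma^{-1/\alpha})$ in probability, where the limit is $1$ if $\gamma=0$.
\end{theorem}

The two rules thus behave very differently despite their equal covariances. Adaptive weights spend little variance on a covariate whose response is nearly certain. This protection becomes incomplete for $\gamma>1$, where the length of the covariate can offset its small weight.

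\subsection{Asymptotic normality with a smaller variance}
We next describe the marginals. For $\tau\ge0$, let $s(\tau)=1-\tr\{(\I_n+\tau I_p)^{-1}\}/\tr(\I_n^{-1})$, and define
\[
\Gamma=\begin{cases}
\displaystyle\int_0^\infty G\bigl[H^{-1}\{\lambda s(\tau)\}\bigr]\,(\I_n+\tau I_p)^{-2}\,d\tau&\text{for frozen weights},\\[3mm]
\min(1,\gamma^{-1/\alpha})\,\I_n^{-1}&\text{for adaptive weights}.
\end{cases}
\]
Without the factor $G$, the integral would equal $\I_n^{-1}$. With it, $\tr\Gamma=\rho(\lambda)\tr(\I_n^{-1})$.

\begin{theorem}[Asymptotic normality]\label{thm:normal}
In the setting of either Theorem \ref{thm:frozen} or Theorem \ref{thm:adaptive},
\[
\sum_{j=1}^p\frac{\Gamma_{jj}}{\tr\Gamma}\,\sup_{x\in\mathbb R}
\left|P\left(\beta_\infty^{(j)}-\beta_n^{(j)}\le x\,\Gamma_{jj}^{1/2}\right)-\Phi(x)\right|\to0.
\]
\end{theorem}

Thus $\Gamma$ determines the credible intervals, except on coordinates that carry a vanishing share of its trace. The Gaussian shape of a marginal gives no warning that variance has been lost.

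\subsection{Ridge regression with the default design}
\begin{corollary}\label{cor:ridge}
Let $\I_n=\tau_0I_p+\sum_{i\le n}w(\beta_n^\top X_i)X_iX_i^\top$ and $P_X=\N(0,\kappa^2I_p)$, with $\tau_0,\kappa>0$ fixed and $\limsup n/p<1$. Then $v\asymp p$, and the following hold for the logistic and probit links and every sequence of datasets.
\begin{enumerate}
\item Under the frozen rule, $R$ is asymptotic in probability to $\{2(\log p)^2/(\pi v)\}^{1/3}$ for the logistic link, and to $\{6\log p/(\pi v)\}^{1/3}$ for the probit link.
\item Under the frozen rule, the martingale posteriors for two scales $\kappa_1\ne\kappa_2$ have total variation distance tending to one. Their credible balls about $\beta_n$, at any fixed level in $(0,1)$, have radii in the limiting ratio $(\kappa_2/\kappa_1)^{1/3}$. Each ball has vanishing probability under the Bayesian posterior with prior $\N(0,\tau_0^{-1}I_p)$.
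\item Under the adaptive rule, $R\to1$ in probability for every $\kappa$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:compact}
The normality theorem of \citet{SF} assumes compact support for these links. Compactness alone does not prevent the deficit: our theorems also hold for the Gaussian design conditioned on $[-b_p,b_p]^p$, provided $b_p$ grows fast enough. See Appendix \ref{app:cor}. Sharing one imputed covariate sequence across trajectories does not prevent it either. By Markov's inequality, Theorems \ref{thm:frozen} and \ref{thm:adaptive} also hold conditionally on that sequence, in probability.
\end{remark}

\subsection{Practical considerations for $\kappa$}
The quantity $v$ can be computed before resampling. With frozen weights, $\kappa$ should be small enough that $\lambda$ is small, as quantified in Table \ref{tab:rho}. With adaptive weights, $\kappa^2\le p/\tr(\I_n^{-1})$ suffices asymptotically. The cost, noted by \citet{SF}, is that the matrices $\I_i^{-1}$ can no longer be shared between trajectories. Under either rule, the sample median of $R$ provides a direct check.

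\begin{table}[h]
\centering
\caption{Limits for frozen weights and $\I_n\propto I_p$, from numerical integration of $H$. The last two rows compare the 95\% marginal interval with $\N(\beta_n,\I_n^{-1})$.}\label{tab:rho}
\vspace{2mm}
\begin{tabular}{lrrrrr}
$\lambda$&0.1&1&10&100&1000\\[3pt]
$\rho(\lambda)$&1.00&0.86&0.49&0.24&0.11\\
Relative length&1.00&0.93&0.70&0.49&0.34\\
Gaussian mass (\%)&95&93&83&66&49
\end{tabular}
\end{table}

These findings are compatible with the logistic experiment of \citet{SF}, whose designs are non-Gaussian. Its strong prior forces $v\le60$ and $\lambda<3$, and its two design variances are within a factor of two, so our formula would suggest only a small difference between them. Our error bounds decay at logarithmic rates, and we have not assessed finite-$p$ accuracy by simulation. General designs, and the frozen rule with $\gamma\ge3$, are not covered here.

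\begin{thebibliography}{99}\small
\bibitem[Agnoletto et~al.(2026)]{ARD} Agnoletto, D., Rigon, T., and Dunson, D. B. (2026). Martingale posteriors for flexible regression via recursive least squares. arXiv:2611.14719.
\bibitem[Ben Arous et~al.(2005)]{BBM} Ben Arous, G., Bogachev, L. V., and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields}, 132:579--612.
\bibitem[Boucheron et~al.(2013)]{BLM} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Dharmadhikari and Joag-Dev(1988)]{DJ} Dharmadhikari, S. and Joag-Dev, K. (1988). \emph{Unimodality, Convexity, and Applications}. Academic Press.
\bibitem[Feller(1945)]{Feller} Feller, W. (1945). Note on the law of large numbers and ``fair'' games. \emph{Ann. Math. Statist.}, 16:301--304.
\bibitem[Fong et~al.(2023)]{FHW} Fong, E., Holmes, C., and Walker, S. G. (2023). Martingale posterior distributions. \emph{J. R. Stat. Soc. B}, 85:1357--1391.
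\bibitem[Fong and Yiu(2026)]{FY} Fong, E. and Yiu, A. (2026). Asymptotics for a class of parametric martingale posteriors. \emph{Biometrika}, 113:asag007.
\bibitem[Fortini and Petrone(2025)]{FP} Fortini, S. and Petrone, S. (2025). Exchangeability, prediction and predictive modeling in Bayesian statistics. \emph{Statist. Sci.}, 40:40--67.
\bibitem[Hall and Heyde(1980)]{HH} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem[Holmes and Walker(2023)]{HW} Holmes, C. C. and Walker, S. G. (2023). Statistical inference with exchangeability and martingales. \emph{Phil. Trans. R. Soc. A}, 381:20220143.
\bibitem[Laurent and Massart(2000)]{LM} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338.
\bibitem[S\'aenz and Sur(2026)]{SS} S\'aenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.
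\bibitem[Sampford(1953)]{Sampford} Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.}, 24:130--132.
\bibitem[Silverstein and Bai(1995)]{SB} Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.}, 54:175--192.
\bibitem[Sun and Fong(2026)]{SF} Sun, W. and Fong, E. (2026). On the design distribution for predictive Bayesian regression. arXiv:2606.14544.
\bibitem[Sur and Cand\`es(2019)]{SC} Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA}, 116:14516--14525.
\bibitem[Wang et~al.(2026)]{WFF} Wang, H., Fong, E., and Frazier, D. T. (2026). Bagged martingale posteriors: calibrated uncertainty quantification for predictive resampling. arXiv:2609.30622.
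\end{thebibliography}

\newpage
\begin{appendices}
\numberwithin{equation}{section}
\section*{Summary of Appendix}
Appendix \ref{app:weak} proves weak design invariance. Appendix \ref{app:radius} proves the two phase transitions together, and Appendix \ref{app:normal} treats the marginals. Appendix \ref{app:cor} proves Corollary \ref{cor:ridge} and the claim on compact support.

\section{Proof of Proposition \ref{prop:weak}}\label{app:weak}
We start from the telescoping argument of \citet{SF}. The Sherman--Morrison formula gives $a_ia_i^\top=\I_{i-1}^{-1}-\I_i^{-1}$, and $\varepsilon_i$ has mean zero and variance one given $(\F_{i-1},X_i)$. Hence $\beta_i$ is a martingale with covariance $\I_n^{-1}-E(\I_i^{-1})$, and it converges almost surely and in $L^2$.

In particular, almost every path is bounded. Choose $b$ with $E\{XX^\top\one(\|X\|\le b)\}\succ0$. The random variable $\underline w=\inf\{w(\beta_i^\top x):i\ge n,\ \|x\|\le b\}$ is almost surely positive, and under either rule
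\[
\I_k\succeq\underline w\sum_{i=n+1}^kX_iX_i^\top\one(\|X_i\|\le b).
\]
The strong law applies to this sum, so $\I_k^{-1}\to0$ almost surely. Dominated convergence gives the covariance. The same argument gives $E(\|\beta_\infty-\beta_\zeta\|^2\mid\F_\zeta)=\tr(\I_\zeta^{-1})$ at any finite stopping time $\zeta$. \qed

\section{Proof of Theorems \ref{thm:frozen} and \ref{thm:adaptive}}\label{app:radius}

\subsection{Setup and notation}
Replacing $(X_i,\beta_i,\I_i)$ by $(X_i/\kappa,\kappa\beta_i,\I_i/\kappa^2)$, we may take $\kappa=1$. We relabel time $n$ as $0$ and write
\[
C_i=\I_i^{-1},\quad S_i=\tr C_i,\quad \Delta_i=\beta_i-\beta_0,\quad h=\|C_0\|_2,\quad \ell=\log p.
\]
Thus $S_0=v$, $c_0ph\le v\le ph$ and $S_{i-1}-S_i=\|a_i\|^2\le h$. Fix a unit vector $e_0$ whose span contains $\beta_0$, and put $y_i=\|\Delta_i\|^2-(e_0^\top\Delta_i)^2$. This is also the squared norm of the part of $\beta_i$ orthogonal to $e_0$.

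Constants $K$ depend only on the link, $c_0$ and $\gamma$. Constants $K_\delta$ may also depend on a fixed $\delta\in(0,1/4)$. All bounds are for sufficiently large $p$. We write $\|\cdot\|_*$ for the nuclear norm and $E_{i-1}$ for expectation given $\F_{i-1}$.

For frozen weights, put $\rho=\rho(\lambda)$ and $g(y)=G(y/T_p^2)$. For adaptive weights, put $\rho=\min(1,\gamma^{-1/\alpha})$, $g\equiv\rho$ and $T_p=(\ell/c)^{1/\alpha}$. With $q=\rho v$, both theorems assert that $\|\Delta_\infty\|^2/q\to1$.

In the frozen case, \eqref{eq:rho} gives $\log\rho=-\frac13\log v+O(\log\ell)$ and $q\ge v^{2/3}/K$. In both cases, therefore,
\begin{equation}\label{eq:scale}
\log(q/h)\sim cT_p^\alpha\asymp\ell .
\end{equation}
The level $S_*=(hq)^{1/2}$ then satisfies $h=o(S_*)$ and $S_*=o(q)$.

Let $H_p(y)=\int_0^ydx/g(x)$, so that $H_p(q)=v$, and define $Q(s)=H_p^{-1}(sv)/q$. Since $g$ is nonincreasing and $y^{1/2}g(y)$ is nondecreasing, we have $H_p(y)\le y/g(y)\le\frac32H_p(y)$. It follows that $Q$ is increasing and concave, and that
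\begin{equation}\label{eq:Q}
\tfrac23\rho\le g(q)\le\rho,\qquad s\le Q(s)\le s^{2/3}\quad(0\le s\le1).
\end{equation}

\subsection{Proof outline}
We first replace $a_i$ by a vector with a simpler denominator, and split each increment according to whether $|t_i|$ exceeds a threshold. The increments above the threshold have negligible total length. Those below it form a martingale with small jumps, whose squared norm follows its predictable variation. Measuring time by the variance spent, $v-S_i$, we show that this variation solves $y'=g(y)$ asymptotically. The last fraction of the variance needs a separate argument, because it can be much larger than $q$.

\subsection{One-step estimates}
In this subsection we condition on $\F_{i-1}$, assume $S_{i-1}\ge S_*$, and drop time indices. Let $\theta=\beta_0$ for frozen weights and $\theta=\beta$ for adaptive weights. Let $e$ be a unit vector whose span contains $\theta$, with $e=e_0$ in the frozen case. Define
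\begin{gather*}
S^\circ=S-e^\top Ce,\qquad A=\tr(C^2),\qquad \varphi(z)=\{S^\circ+1/w(z)\}^{-1},\qquad m=E\varphi(\theta^\top X),\\
\tilde a=\varphi(\theta^\top X)^{1/2}\,CX,\qquad d=E\|a\|^2,\qquad \tilde d=mA.
\end{gather*}
The function $\varphi$ is even. It is log-concave because $S^\circ+1/w$ is log-convex.

Let $\nu$ have density $\varphi(\theta^\top x)/m$ with respect to $\N(0,I_p)$. Under $\nu$, the coordinate $x_e=e^\top x$ is symmetric and unimodal. It is independent of the orthogonal part $x_\perp$, which is standard Gaussian.

Define a threshold $T>0$ and a \emph{retention probability} $r$ by
\[
\varphi(0)\,A\exp\{\Lambda(T)\}=q/\ell,\qquad r=\nu(|\beta^\top x|\le T).
\]
Since $S^2/p\le A\le hS$ and $S^\circ\ge S/2$,
\[
\frac{S^2}{p(S+K)}\le\varphi(0)A\le2h,\qquad \tilde d\le2h.
\]
Using \eqref{eq:scale}, $S\ge h\ge1/p$ and $q\le p^K$, we obtain
\begin{equation}\label{eq:T}
\ell/K\le\Lambda(T)\le K\ell,\qquad T\le KT_p.
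\end{equation}
If $S\ge\delta v$, then $\varphi(0)A\ge h/K_\delta$, and we have the sharper statements
\begin{equation}\label{eq:main}
T=\{1+o(1)\}T_p,\qquad A\ge ph^2/K_\delta .
\end{equation}

\begin{lemma}[Simplifying the denominator]\label{lem:approx}
We have $\|E(\tilde a\tilde a^\top)-mC^2\|_*\le mh^2$, and
\[
E\|a-\tilde a\|^2\le Kdh/S,\qquad |\tilde d-d|\le Kd\{(h/S)^{1/2}+ph^2/S^2\}.
\]
\end{lemma}
\begin{proof}
Let $\mu=E_\nu x_e^2$. As $\varphi(z)$ decreases in $|z|$, Chebyshev's association inequality gives $\mu\le1$. Applied to the Gaussian law weighted by $x_e^2$, it gives $E_\nu x_e^4\le3\mu$. The first claim follows from $E(\tilde a\tilde a^\top)=mC\{I_p-(1-\mu)ee^\top\}C$.

Let $B=X^\top CX$. Then $\tilde a=a\{1+\varphi(\theta^\top X)(B-S^\circ)\}^{1/2}$. Since $\|a\|^2\le h$ and $|u^{1/2}-1|\le|u-1|$,
\[
E\|a-\tilde a\|^2\le h\varphi(0)\,m\,E_\nu(B-S^\circ)^2.
\]
Write the blocks of $C$ relative to $e^\perp\oplus\operatorname{span}(e)$ as $C_\perp$, $c_\perp$ and $C_{ee}$, so that $S^\circ=\tr C_\perp$. Direct calculation gives
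\begin{align*}
E_\nu(B-S^\circ)^2&=2\tr(C_\perp^2)+4\mu\|c_\perp\|^2+C_{ee}^2E_\nu x_e^4,\\
E_\nu\|Cx\|^2&=\tr(C_\perp^2)+(1+\mu)\|c_\perp\|^2+\mu C_{ee}^2.
\end{align*}
The first line is at most three times the second. Hence $E\|a-\tilde a\|^2\le6(h/S)E\|\tilde a\|^2$. As $h/S\to0$, this proves the second claim and shows that $|E\|\tilde a\|^2-d|\le Kd(h/S)^{1/2}$.

Finally, $E\|\tilde a\|^2\ge m(S^\circ)^2/p$ gives $m\le Kdp/S^2$. The last claim follows from $|\tilde d-E\|\tilde a\|^2|\le mh^2$.
\end{proof}

We now split the increment as
\begin{equation}\label{eq:split}
a\varepsilon=\xi+\chi+(a-\tilde a)\varepsilon,\qquad \xi=\tilde a\varepsilon\one(|t|\le T),\qquad \chi=\tilde a\varepsilon\one(|t|>T).
\end{equation}
Each term has conditional mean zero.

\begin{lemma}[Truncation]\label{lem:trunc}
There is a symmetric matrix $\Xi$ of rank at most two, with $\|\Xi\|_2\le K$, such that $E(\xi\xi^\top)=mr\,C(I_p+\Xi)C$. For every $u\in\mathbb R^p$,
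\[
E(u^\top\tilde a)^4\le K\varphi(0)m\|Cu\|^4,\qquad E(u^\top\xi)^4\le K\frac q\ell\,\tilde dr\,\frac{\|Cu\|^4}{A^2}.
\]
Moreover, $E\|\xi\|^4\le Kq\tilde dr/\ell$ and $E\|\chi\|\le K\tilde dr(q\ell)^{-1/2}$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto a plane containing $e$ and $\beta$. Log-concavity gives $\varphi(z)\le\{\varphi(0)\varphi(z)\}^{1/2}\le\varphi(z/2)$. On the plane we also have $(1+\|x\|^4)\exp(-\|x\|^2/2)\le K\exp(-\|x/2\|^2/2)$. A change of variables therefore shows that, for every measurable $f\ge0$,
\begin{equation}\label{eq:dilate}
E\left[(1+\|\Pi X\|^4)\{\varphi(0)\varphi(\theta^\top X)\}^{1/2}f(t)\right]\le Km\,E_\nu f(2t).
\end{equation}
For $f=\one_{[-T,T]}$, the right side is at most $Kmr$.

Under $\nu$, the vector $(I_p-\Pi)x$ is standard Gaussian on its subspace and independent of $\Pi x$. Thus
\[
E_\nu\{xx^\top\one(|t|\le T)\}=r(I_p-\Pi)+E_\nu\{\Pi xx^\top\Pi\,\one(|t|\le T)\}.
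\]
The last matrix has norm at most $Kr$ by \eqref{eq:dilate}, which proves the first claim.

For the fourth moments, we use
\[
E\{(u^\top CX)^4\mid\Pi X\}\le K\|Cu\|^4(1+\|\Pi X\|^4),\qquad
E(\varepsilon^4\mid X)=2\cosh\Lambda(t)-1\le\exp\{\Lambda(|t|)\}.
\]
The two directional bounds follow from \eqref{eq:dilate}, with $f\equiv1$ and $f=\one_{[-T,T]}$ respectively, and the definition of $T$. Minkowski's inequality over the coordinates then bounds $E\|\xi\|^4$.

For the last claim, we may assume $\beta\ne0$. A sum of independent symmetric unimodal variables is symmetric unimodal \citep[Chapter 1]{DJ}. Hence the density of $2t$ under $\nu$ is at most $r/(2T)$ outside $[-T,T]$. Take $f(z)=\exp\{-\Lambda(|z|)/2\}\one(|z|>T)$. Convexity gives $\Lambda(z)\ge z\Lambda(T)/T$ for $z\ge T$, so
\[
E_\nu f(2t)\le2r\exp\{-\Lambda(T)/2\}/\Lambda(T).
\]
Also $E(|\varepsilon|\mid X)\le2\exp\{-\Lambda(|t|)/2\}$ and $E(\|CX\|\mid\Pi X)\le A^{1/2}(1+\|\Pi X\|)$. By \eqref{eq:dilate} and \eqref{eq:T},
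\[
E\|\chi\|\le\frac{KmAr}{\Lambda(T)\,[\varphi(0)A\exp\{\Lambda(T)\}]^{1/2}}\le\frac{K\tilde dr}{(q\ell)^{1/2}}.\qedhere
\]
\end{proof}

\subsection{The retention probability}
\begin{lemma}\label{lem:retain}
Fix $\delta,\eta>0$, and consider any sequence of states with $S\ge\delta v$ and $(e_0^\top\Delta)^2=o(q)$. If $y\ge\eta q$, then $r=\{1+o(1)\}g(y)$. If $y\le q$, then $r\ge\{1-o(1)\}g(q)$.
\end{lemma}
\begin{proof}
For $b\ge0$, let $W_b$ have density proportional to $\{b+1/w(z)\}^{-1}$. For $b>1$, put $z_b=(c^{-1}\log b)^{1/\alpha}$. As $b\to\infty$, Assumption \ref{as:link} gives
\[
\frac{b}{b+1/w(z_bu)}\to\one(|u|<1)\qquad(|u|\ne1).
\]
The left side is at most one. For large $b$ and $|u|\ge4$, it is at most $b^{1-|u|/2}\le\exp(-|u|/4)$. By dominated convergence, $W_b/z_b$ converges to the uniform law on $[-1,1]$, together with its second moment. For bounded $b$, the density of $W_b$ is comparable to $w$. Therefore $EW_b^2\le K\{\log(b+2)\}^{2/\alpha}$ for all $b\ge0$.

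Under $\nu$, the variable $\theta^\top x$ is zero if $\theta=0$. Otherwise its density is proportional to
\begin{equation}\label{eq:tilt}
\varphi(z)\exp\{-z^2/(2\|\theta\|^2)\}.
\end{equation}
In either case, $|\theta^\top x|$ is stochastically smaller than $|W_{S^\circ}|$.

\emph{Frozen weights.} Under $\nu$ we can write $t=U+y^{1/2}Z$, where $U=\beta_0^\top x+(e_0^\top\Delta)x_e$ is symmetric, unimodal and independent of $Z$. Shifting a symmetric unimodal law further from the origin decreases its mass on $[-T,T]$. Thus $r$ is nonincreasing in $y$ for a fixed law of $U$, and in every state
\begin{equation}\label{eq:upper}
r\le G(y/T^2).
\end{equation}
Suppose $y\ge\eta q$. Since $q\ge v^{2/3}/K$ and $T\to\infty$,
\[
E_\nu U^2\le K\{\log(v+2)\}^{2/\alpha}+2(e_0^\top\Delta)^2=o\{\max(T^2,y)\}.
\]
Fix $\epsilon\in(0,1)$. Whenever $|u|\le\epsilon\max(T,y^{1/2})$, we have
\[
P(|u+y^{1/2}Z|\le T)\ge(1-\epsilon)G(y/T^2).
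\]
For $T^2\ge y$, this follows by restricting to $|y^{1/2}Z|\le(1-\epsilon)T$. For $T^2<y$, it follows from $P(|Z+b|\le x)\ge\exp(-b^2/2)P(|Z|\le x)$. Hence $r\sim G(y/T^2)\sim g(y)$ by \eqref{eq:main}. The bound for $y\le q$ follows by monotonicity.

\emph{Adaptive weights.} Here $t=\theta^\top x$, so $r\ge P(|W_{S^\circ}|\le T)$. This lower bound tends to $\rho$. Indeed, if $\gamma=0$ then $EW_{S^\circ}^2=o(T^2)$, while if $\gamma>0$ then $S^\circ\to\infty$ and $T/z_{S^\circ}\to\gamma^{-1/\alpha}$.

An upper bound is needed only when $\gamma>1$ and $y\ge\eta q$. In that case $\|\theta\|^2\ge y\ge\eta\rho v$, so $EW_{S^\circ}^2/\|\theta\|^2\to0$. The law \eqref{eq:tilt} is then within $o(1)$ of that of $W_{S^\circ}$ in total variation, and $r\to\rho$.
\end{proof}

\subsection{The differential equation}
We restore time indices, so that $m_i,r_i,d_i,\tilde d_i$ are $\F_{i-1}$-measurable. Put $s_k=1-S_k/v$ and $k(s)=\min\{k:s_k>s\}$ for $s<1$, and let $k_*=\min\{k:S_k<S_*\}$. These times are finite by Proposition \ref{prop:weak}, and $k(1-\delta)\le k_*$. For $k\le k_*$, define
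\[
M_k=\sum_{i\le k}\xi_i,\qquad V_k=\sum_{i\le k}\tilde d_ir_i.
\]
The last term of \eqref{eq:split} is negligible throughout. By Lemma \ref{lem:approx}, Doob's inequality and \eqref{eq:scale},
\begin{equation}\label{eq:error}
E\max_{k\le k_*}\Bigl\|\sum_{i\le k}(a_i-\tilde a_i)\varepsilon_i\Bigr\|^2
\le Kh\,E\sum_{i\le k_*}\frac{S_{i-1}-S_i}{S_{i-1}}\le Kh\log\frac{v}{S_*-h}\le Kh\ell=o(q).
\end{equation}
Let $\sigma$ be the first $k$ at which $k=k(1-\delta)$ or $V_k>2q$. Then $V_\sigma\le3q$.

\begin{lemma}\label{lem:ode}
For fixed $\delta$, we have $P\{\sigma=k(1-\delta)\}\to1$. Uniformly over $k\le\sigma$, we have $\|\Delta_k-M_k\|^2=o_P(q)$, and each of $\|\Delta_k\|^2$, $y_k$ and $V_k$ equals $qQ(s_k)+o_P(q)$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:trunc} gives $E\sum_{i\le\sigma}\|\chi_i\|\le K(q/\ell)^{1/2}$ and $E\max_{k\le\sigma}\|M_k\|^2\le Kq$. Together with \eqref{eq:error}, this proves the claim about $\Delta_k-M_k$. Next,
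\[
\|M_k\|^2-V_k=2\sum_{i\le k}M_{i-1}^\top\xi_i+\sum_{i\le k}\bigl(\|\xi_i\|^2-E_{i-1}\|\xi_i\|^2\bigr)+\sum_{i\le k}\bigl(E_{i-1}\|\xi_i\|^2-\tilde d_ir_i\bigr).
\]
For $i\le\sigma$, \eqref{eq:main} gives $m_ih^2\le K_\delta\tilde d_i/p$. By Lemma \ref{lem:trunc}, the first two sums, stopped at $\sigma$, are martingales with second moments at most $K_\delta q^2/p$ and $Kq^2/\ell$. The third is at most $K_\delta q/p$ in absolute value. Proposition \ref{prop:weak} also gives $E\max_k(e_0^\top\Delta_k)^2\le4h=o(q)$. Hence $\|\Delta_k\|^2$ and $y_k$ both equal $V_k+o_P(q)$, uniformly over $k\le\sigma$.

Fix $\eta\in(0,1/2)$. Lemma \ref{lem:retain} holds for every sequence of states, and is therefore uniform. With probability tending to one, for all $i\le\sigma$,
\begin{equation}\label{eq:r}
r_i=\{1+o(1)\}g(V_{i-1})\ \text{ if }V_{i-1}\ge\eta q,\qquad r_i\ge g(q)/2\ \text{ otherwise}.
\end{equation}
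Now consider the identity $\sum_{i\le k}\tilde d_i=\sum_{i\le k}(V_i-V_{i-1})/r_i$. By \eqref{eq:Q}, the indices with $V_{i-1}<\eta q$ contribute at most $4\eta v$, both to this sum and to $H_p(V_k)$. The remaining terms are, up to a factor $1+o(1)$, a Riemann sum of the monotone function $1/g$ with mesh at most $2h$. This Riemann sum is at most $3q/g(3q)=O(v)$, and its error is at most $2h/g(3q)=o(v)$. As $\eta$ is arbitrary,
\[
\max_{k\le\sigma}\Bigl|H_p(V_k)-\sum_{i\le k}\tilde d_i\Bigr|=o_P(v).
\]
Lemma \ref{lem:approx} gives $\tilde d_i=\{1+o(1)\}d_i$ uniformly for $i\le k(1-\delta)$. The martingale $\sum_{i\le k}(\|a_i\|^2-d_i)$ has second moment at most $hv=o(v^2)$, and $\sum_{i\le k}\|a_i\|^2=vs_k$. Thus $H_p(V_k)/v=s_k+o_P(1)$ uniformly.

By concavity and \eqref{eq:Q}, $|Q(s)-Q(s')|\le|s-s'|^{2/3}$ whenever $|s-s'|\le1$. We conclude that $V_k/q=Q(s_k)+o_P(1)$ uniformly. In particular, $V_\sigma\le2q$ with probability tending to one, and then $\sigma=k(1-\delta)$.
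\end{proof}

\subsection{The remaining variance}
\begin{lemma}\label{lem:tail}
For every $\eta>0$, $\ \lim_{\delta\to0}\limsup_{p\to\infty}P\{\|\beta_\infty-\beta_{k(1-\delta)}\|^2>\eta q\}=0$.
\end{lemma}
\begin{proof}
Write $k_0=k(1-\delta)$. For adaptive weights, the second moment is at most $\delta v=\delta q/\rho$, and Markov's inequality suffices.

For frozen weights, let $\zeta$ be the first $k\ge k_0$ with $S_k<S_*$ or $y_k<q/4$. For $k_0<i\le\zeta$, the bounds \eqref{eq:upper}, \eqref{eq:T} and \eqref{eq:Q} give $r_i\le Kg(q)\le K\rho$. Since $(S_{i-1}-S_i)/S_{i-1}^2\le S_i^{-1}-S_{i-1}^{-1}$, Lemma \ref{lem:approx} gives
\[
E\sum_{k_0<i\le\zeta}\tilde d_i\le K\,E\sum_{k_0<i\le\zeta}(S_{i-1}-S_i)\Bigl(1+\frac{ph^2}{S_{i-1}^2}\Bigr)
\le K\delta v+\frac{Kph^2}{S_*-h}=\{K\delta+o(1)\}v.
\]
Hence $E(V_\zeta-V_{k_0})\le\{K\delta+o(1)\}q$. Applying Lemma \ref{lem:trunc} and \eqref{eq:error} to the three terms of \eqref{eq:split}, we obtain
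\[
E\|\beta_\zeta-\beta_{k_0}\|\le\{K\delta^{1/2}+o(1)\}q^{1/2}.
\]
By Lemma \ref{lem:ode}, $y_{k_0}\ge9q/16$ with probability tending to one. On that event, $y_\zeta<q/4$ requires $\|\beta_\zeta-\beta_{k_0}\|\ge q^{1/2}/4$. Thus $S_\zeta<S_*$ with probability at least $1-K\delta^{1/2}-o(1)$. When this holds, $E(\|\beta_\infty-\beta_\zeta\|^2\mid\F_\zeta)<S_*=o(q)$, and Markov's inequality completes the proof.
\end{proof}

Lemma \ref{lem:ode} and \eqref{eq:Q} place $\|\Delta_{k(1-\delta)}\|^2/q$ within $\delta+o_P(1)$ of one. Lemma \ref{lem:tail} then gives $\|\Delta_\infty\|^2/q\to1$ in probability. For frozen weights, $\rho(\lambda)\to1$ exactly when $\lambda\to0$, and $T_p^2\asymp\ell^{2/\alpha}$. This proves both theorems. \qed

\section{Proof of Theorem \ref{thm:normal}}\label{app:normal}
We keep the notation of Appendix \ref{app:radius}, under which $\tr\Gamma=q$. Write $|B|_1=\sum_j|B_{jj}|\le\|B\|_*$. If two symmetric matrices are comparable in the Loewner order, their $|\cdot|_1$ distance is the absolute difference of their traces. For $0\le s<1$, let $\bar C(s)$ be the matrix of the form $(\I_0+\tau I_p)^{-1}$, $\tau\ge0$, with trace $(1-s)v$.

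\subsection{A deterministic equivalent}
The next lemma follows the standard leave-one-out method for resolvents \citep{SB}. We give the proof because we need uniformity in the weights and in $\I_0$.

We use two facts about a function $W$ of independent variables \citep[Theorems 3.1 and 6.7]{BLM}. First, $\operatorname{Var}W\le\sum_iE(W-W_i)^2$ whenever $W_i$ does not depend on the $i$th variable. Second, if $W_i$ is the supremum over that variable and $\sum_i(W_i-W)^2\le b$, then $P(W<EW-x)\le\exp\{-x^2/(2b)\}$. We also use $P(X^\top CX<\tr C-x)\le\exp\{-x^2/(4\tr C^2)\}$ for standard Gaussian $X$ and fixed $C\succeq0$ \citep[Lemma 1]{LM}.

\begin{lemma}\label{lem:equiv}
For frozen weights and fixed $\delta$, $\ \sup_{\delta\le s\le1-\delta}E|C_{k(s)}-\bar C(s)|_1=o(v)$.
\end{lemma}
\begin{proof}
Form $X_i'$ by replacing $e_0^\top X_i$ with a fresh standard Gaussian variable, and put $C_k'=(\I_0+\sum_{i\le k}\omega_iX_i'X_i'^\top)^{-1}$. The pairs $(\omega_i,X_i')$ are independent and identically distributed, with $X_i'$ independent of $\omega_i\le w(0)$. The information matrices have the same compression to $e_0^\perp$, so $C_k-C_k'$ has rank at most two and $\|C_k-C_k'\|_*\le2h$.

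Deleting the $i$th pair increases $\tr C_k'$ by at most $hL_i$, where $L_i=\omega_iX_i'^\top C_k'X_i'\le1$ and $\sum_iL_i\le p$. Both concentration facts therefore apply to $\tr C_k'$, with bound $ph^2$.

Let $k\ge1$ be the least integer with $E\tr C_k'<(1-s)v$. Write
\begin{gather*}
C=C'_{k-1},\quad X=X_k',\quad \omega=\omega_k,\quad B=X^\top CX,\\
\bar S=E\tr C\ge\delta v,\quad \bar\varphi=\frac{\omega}{1+\omega\bar S},\quad \tau=kE\bar\varphi .
\end{gather*}
Then $E(B-\bar S)^2\le3ph^2$. The event $\mathcal B=\{B<\bar S/2\}$ is independent of $\omega$ and has probability at most $2\exp(-p/K_\delta)$. Consequently
\[
p\ge kE\{\omega B/(1+\omega B)\}\ge\tau\bar S/4,
\]
so $\tau h\le K_\delta$. Since $kE\omega\le K(1+\bar S)\tau$ and $\bar S\le p^K$, we also have
\begin{equation}\label{eq:bad}
kh\,E(\omega\|X\|^2\one_{\mathcal B})=o(1).
\end{equation}

Exchangeability and the Sherman--Morrison formula give
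\[
I_p-\I_0EC_k'=kE\Bigl(\frac{\omega}{1+\omega B}XX^\top C\Bigr).
\]
Replacing the scalar fraction by $\bar\varphi$ turns the right side into $\tau EC$. Outside $\mathcal B$, the two scalars differ by at most $2\bar\varphi|B-\bar S|/\bar S$, and on $\mathcal B$ by at most $\omega$. The replacement therefore has error in nuclear norm at most
\[
2\tau h\,E(|B-\bar S|\,\|X\|^2)/\bar S+o(1)\le K_\delta p^{1/2}.
\]
Also $\tau\|E(C-C_k')\|_*\le\tau h$. Multiplying by $(\I_0+\tau I_p)^{-1}$, whose spectral norm is at most $h$, gives
\begin{equation}\label{eq:mean}
\|EC_k'-(\I_0+\tau I_p)^{-1}\|_*\le K_\delta hp^{1/2}=o(v).
\end{equation}

For the fluctuations, the variance inequality gives, uniformly in $j$,
\[
\operatorname{Var}\{(C_k')_{jj}\}\le kE\{(C-C_k')_{jj}^2\}\le12\tau h^4/\bar S+o(h^2)=o(h^2).
\]
Here we used $(C-C_k')_{jj}\le2\bar\varphi(CX)_j^2$ and $\bar\varphi\le1/\bar S$ outside $\mathcal B$. On $\mathcal B$ we used $(C-C_k')_{jj}^2\le h^3\omega\|X\|^2$ and \eqref{eq:bad}. Thus $E|C_k-(\I_0+\tau I_p)^{-1}|_1=o(v)$.

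Finally, the traces of $C_{k(s)}$, $C_k$, $(\I_0+\tau I_p)^{-1}$ and $\bar C(s)$ are all within $o(v)$ of $(1-s)v$ in $L^1$. The first two matrices are Loewner comparable, as are the last two. The triangle inequality gives the result, and all bounds are uniform in $s$.
\end{proof}

\subsection{Variance condition}
Let $f(s)=g\{qQ(s)\}$. This function is continuous and nonincreasing, and
\[
\int_0^sf(u)\,du=\rho Q(s),\qquad f(\delta)\le\rho/\delta,\qquad \Gamma=-\int_0^1f(s)\,d\bar C(s).
\]
We claim that $\langle M\rangle=\sum_{i\le\sigma}E_{i-1}(\xi_i\xi_i^\top)$ satisfies
\begin{equation}\label{eq:bracket}
|\langle M\rangle-\Gamma|_1\le3\delta^{2/3}q+o_P(q).
\end{equation}

Write $\simeq$ for equality up to $o_P(q)$ in $|\cdot|_1$. Lemma \ref{lem:trunc} and \eqref{eq:main} give $\langle M\rangle\simeq\sum_{i\le\sigma}m_ir_iC_{i-1}^2$. By Lemma \ref{lem:ode}, we may replace $\sigma$ by $k(1-\delta)$, and the terms with $i\le k(\delta)$ have total trace at most $\delta^{2/3}q+o_P(q)$. Summing over the other indices, $k(\delta)<i\le k(1-\delta)$, and writing $f_i=f(s_{i-1})$, we have
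\[
\sum m_ir_iC_{i-1}^2\simeq\sum f_im_iC_{i-1}^2\simeq\sum f_iE_{i-1}(\tilde a_i\tilde a_i^\top)\simeq\sum f_i\tilde a_i\tilde a_i^\top\simeq\sum f_ia_ia_i^\top.
\]
The first step uses $r_i/f_i\to1$ uniformly in probability, which follows from \eqref{eq:r} and Lemma \ref{lem:ode}. The second uses Lemma \ref{lem:approx} and $E\sum m_ih^2\le K_\delta v/p$. In the third, each diagonal entry of the difference is a martingale. By Lemma \ref{lem:trunc}, its second moment is at most
\[
K_\delta\rho^2v^{-1}h^4\,E\sum m_i\le K_\delta\rho^2h^2/p,
\]
so the total expected error is at most $K_\delta\rho hp^{1/2}=o(q)$. The fourth step uses $E_{i-1}\|a_ia_i^\top-\tilde a_i\tilde a_i^\top\|_*=o(d_i)$, which follows from Lemma \ref{lem:approx} and the Cauchy--Schwarz inequality.

The final sum equals $-\int_{(\delta,1-\delta]}f(s)\,dC_{k(s)}$. For adaptive weights, this is $\rho(C_{k(\delta)}-C_{k(1-\delta)})$, which is within $\{2\delta+o(1)\}q$ of $\Gamma$. For frozen weights, integration by parts and Lemma \ref{lem:equiv} show that replacing $C_{k(s)}$ by $\bar C(s)$ has expected error at most $3f(\delta)\,o(v)=o(q)$. The resulting matrix differs from $\Gamma$ by a positive semidefinite matrix of trace $q\{Q(\delta)+1-Q(1-\delta)\}\le2\delta^{2/3}q$. This proves \eqref{eq:bracket}.

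\subsection{Lyapunov condition and conclusion}
Put $\varsigma^2=q/p$. Lemma \ref{lem:trunc} and \eqref{eq:main} give $\max_jE\sum_{i\le\sigma}(\xi_i^{(j)})^4\le K_\delta\varsigma^4/\ell$. Let $\delta=\delta_p\to0$ sufficiently slowly. Then this bound is $o(\varsigma^4)$, while \eqref{eq:bracket} and Lemmas \ref{lem:ode} and \ref{lem:tail} give
\[
|\langle M\rangle-\Gamma|_1+\|\Delta_\infty-M_\sigma\|^2=o_P(q).
\]
By concavity of $\min(1,\cdot)$, the average over $j$ of
\[
b_j=E\min\left[1,\ \varsigma^{-2}\left\{|\langle M\rangle_{jj}-\Gamma_{jj}|+(\Delta^{(j)}_\infty-M^{(j)}_\sigma)^2\right\}\right]
\]
tends to zero. There are therefore sets $J_p$, omitting $o(p)$ indices, on which $\max b_j\to0$.

We use the martingale central limit theorem in the following form. The row sums of a martingale difference array converge to $\N(0,1)$ if the sums of conditional variances tend to one in probability and the sums of fourth moments tend to zero \citep[Corollary 3.1]{HH}. Since $\sigma$ is finite, each row can be cut at a deterministic time that exceeds $\sigma$ with probability tending to one.

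Fix $\eta>0$. Along any sequence $j\in J_p$ with $\Gamma_{jj}\ge\eta\varsigma^2$, the theorem applies to $M_\sigma^{(j)}/\Gamma_{jj}^{1/2}$, and $\Delta_\infty^{(j)}/\Gamma_{jj}^{1/2}$ has the same limit. The Kolmogorov distances thus vanish uniformly over these indices. The indices with $\Gamma_{jj}<\eta\varsigma^2$ have total weight at most $\eta$.

It remains to bound the weight outside $J_p$. If $\mu_1\le\dots\le\mu_p$ are the eigenvalues of $\I_0$, then for every $\tau\ge0$,
\[
\sum_j\Bigl(\frac{\mu_1+\tau}{\mu_j+\tau}\Bigr)^2\ge\sum_j\Bigl(\frac{\mu_1}{\mu_j}\Bigr)^2\ge c_0^2p.
\]
Under either rule, $\Gamma$ is a positive mixture of the matrices $(\I_0+\tau I_p)^{-2}$. Hence $\Gamma_{jj}/\tr\Gamma\le1/(c_0^2p)$, and the omitted indices have total weight $o(1)$. Letting $\eta\to0$ completes the proof. \qed

\section{Proof of Corollary \ref{cor:ridge} and Remark \ref{rem:compact}}\label{app:cor}
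We return to the original notation. In the corollary, $\|\I_n^{-1}\|_2=1/\tau_0$ and $(p-n)/\tau_0\le\tr(\I_n^{-1})\le p/\tau_0$. Assumption \ref{as:regime} therefore holds for large $p$, with $\gamma=1$. Part 3 is Theorem \ref{thm:adaptive}. Part 1 follows from Theorem \ref{thm:frozen} and \eqref{eq:rho}, since $T_p^2\sim\frac49(\log p)^2$ for the logistic link and $T_p^2\sim\frac43\log p$ for the probit link.

By Part 1, $\|\beta_\infty-\beta_n\|$ is asymptotic in probability to $\kappa^{-1/3}$ times a sequence that is $o(p^{1/2})$ and free of $\kappa$. This gives the ratio of radii and the total variation limit. Under the Bayesian posterior, the projection of $\beta$ onto the null space of the observed design keeps its Gaussian prior. Hence $\|\beta-\beta_n\|^2$ is stochastically at least $\chi^2_{p-n}/\tau_0$, and a ball of radius $o(p^{1/2})$ has vanishing probability. This proves Part 2.

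For the remark, choose $N$ such that $E\tr(\I_N^{-1})\le p^{-1}\tr\Gamma$ under the Gaussian design. Take $b_p$ large enough that $X_{n+1},\dots,X_N$ all lie in $[-b_p,b_p]^p$ with probability at least $1-1/p$. The Gaussian and conditioned schemes can be coupled to agree up to time $N$ on this event. By Appendix \ref{app:weak}, each remainder then has conditional second moment $\tr(\I_N^{-1})$. The squared distance between the two limits is therefore $o_P(\tr\Gamma)$. This preserves Theorems \ref{thm:frozen} and \ref{thm:adaptive}, as well as the approximation by $M_\sigma$ that gives Theorem \ref{thm:normal}. \qed
\end{appendices}
\end{document}
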